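# Four parameters can be many: a sharp worst-case threshold for learning the reinforced user-centered diffusion model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information diffusion; Parameter estimation; Sample complexity; NP-hardness

## Abstract

The reinforced user-centered (RUC) model of Lagnier, Gaussier and Kawala predicts the spread of a content with four parameters, however large the network. We ask whether this makes it easy to learn. In the worst case over networks and data, with user features given, the answer depends on the model's *floor*, the smallest sharing probability it allows for an exposed user. If the parameters are bounded and the floor is kept at or above $1/(1+e^2)\approx0.119$, a small grid search approximately maximizes the likelihood. The number of cascades needed for prediction is then independent of their duration and at most doubly logarithmic in the in-degree. If any lower floor is permitted, approximate likelihood maximization is NP-hard. Moreover, predicting within $\varepsilon$ of the best parameter vector then takes $\Omega(T/\varepsilon^2)$ cascades of duration at most $T$, on networks with in-degree at most six and $O(T+1/\varepsilon)$ users. This bound is tight for bounded parameters and in-degrees when $T\ge\log(1/\varepsilon)$. Both lower bounds extend to the time-decaying model, and hold in every neighborhood of the parameters originally fitted on MemeTracker.

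## 1. Introduction

A diffusion model has to be fitted to observed cascades before it can predict new ones. The Independent Cascade (IC) model [1] has one parameter per link, and most links are rarely seen in use. The RUC model and its time-decaying version DRUC [2,3] were designed in part to avoid this problem. In them, a user shares a content with a probability that is a logistic function of her interest in it, her activity and the expected number of her active neighbors. Four coefficients serve the whole network, and [2] credits this economy for the robustness of the models on sparse data.

The four coefficients are, however, reused at every step of a nonlinear recursion, and counting them says little about what the recursion can express. We therefore ask: *is RUC as easy to learn as its number of parameters suggests?*

Let $\alpha$ be the log-odds of sharing for an exposed user with no interest, no activity and vanishing social pressure. We show that the worst-case answer changes exactly at $\alpha=-2$.

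(a) Suppose the parameters are bounded and $\alpha\ge-2$. Then predictions depend continuously on the parameters and on the content, uniformly over all networks and durations, and learning is easy (Theorems 1 and 2).

(b) Suppose the range of $\alpha$ is extended below $-2$ by any amount. Then approximately maximizing the likelihood is NP-hard, even from two cascades. The same holds for the unbounded parameter set used in [2] (Theorem 3).

(c) In the situation of (b), a fixed prediction accuracy can require a number of cascades *linear in the number of links* (Theorem 4). If the expected number of active neighbors is replaced by the actual number, logarithmically many cascades suffice for bounded parameters (Section 6.3).

User features are treated as given. The lower bounds use specially built networks and data that need not follow the model, so they do not contradict the experiments of [2]. They show that the parameter count alone cannot explain those experiments.

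Section 2 reviews earlier work and Section 3 defines the two learning problems. Section 4 proves the upper bounds. Section 5 builds networks that decode arbitrarily many bits from the parameters, and Section 6 derives the lower bounds from them.

## 2. Related work

Narasimhan et al. [4] gave sample bounds, polynomial in the network size, for learning influence functions with one parameter per link. Pouget-Abadie and Horel [5] studied logistic cascades driven by the actual states of the neighbors, for which the log-likelihood is concave.

The closest results concern IC models whose link probabilities depend on a few shared parameters. Kalimeris et al. [6] showed that the number of these parameters can replace the number of links in the sample bound. Kalimeris, Kaplun and Singer [7] proved that the influence function has a polynomial Lipschitz constant in the parameters, so that in constant dimension polynomially many parameter vectors represent all the others. We show that this principle fails for RUC by an exponential factor below the threshold. Above the threshold it holds in a much stronger form.

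RUC can also be read as a graph neural network with tied weights. Extracting many bits from one real weight is a classical way to prove capacity lower bounds for deep and recurrent networks [8,9], and we borrow that idea. Those constructions use weights of both signs. Graph neural networks can have unbounded VC dimension [10], even with a single parameter [11], but the constructions of [11] use non-monotone activations and graphs exponentially larger than the number of bits. In RUC, all links carry the same nonnegative weight and every prediction is nondecreasing in each parameter. We nevertheless extract $D$ bits, with constant margin, using $O(D)$ users.

On the computational side, training neural networks is NP-hard in fixed input dimension when the number of weights grows [12]. Hardness with a constant number of parameters is known for variational quantum circuits, through oscillations at exponentially separated frequencies [13]. RUC offers no oscillating primitive, and our instances contain only three fixed kinds of non-seed users.

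Three further ideas come from elsewhere. The logarithmic distance in Section 4 is Thompson's metric [14]. The map $z\mapsto\tanh(\beta z)$, its critical point and the exponent $1/3$ belong to the Curie–Weiss model [15]. The construction in Section 5 is in the spirit of Smale's horseshoe [16], and of his observation that order-structured systems can carry complicated dynamics on an unordered surface [17].

## 3. Notations and problem statement

### 3.1. Notations

The network is a directed graph with $N$ users and in-degrees at most $d\ge1$. We write $\mathcal B(i)$ for the in-neighbors of user $i$. She has an activity $w_i\in[0,1]$ and a profile, whose cosine similarity with a content $q$ is $s_i(q)\in[0,1]$. These features are inputs, as they are during the likelihood maximization in [2, Section 4.3].

The parameter vector is $\lambda=(\alpha,\lambda_1,\lambda_2,\lambda_3)\in\mathbb R\times[0,\infty)^3$. In the notation of [2], $\alpha=\lambda_0-\lambda_1\theta_s-\lambda_2\theta_w$. Put
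$$a_i=\alpha+\lambda_1s_i(q)+\lambda_2w_i,\qquad \varphi(u)=\frac1{1+e^{-u}}.$$
The floor of the model is $\varphi(\alpha)$.

Given a nonempty seed set $A$, RUC computes the probability $x_i(t)$ that $i$ has diffused $q$ by time $t$. It starts from $x_i(0)=\mathbf 1_{i\in A}$ and iterates
$$
\begin{aligned}
y_i(t)&=\sum_{j\in\mathcal B(i)}x_j(t),\\
p_i(t+1)&=\varphi\big(a_i+\lambda_3y_i(t)\big)\,\mathbf 1_{y_i(t)>0},\\
x_i(t+1)&=x_i(t)+\big(1-x_i(t)\big)p_i(t+1).
\end{aligned}\tag{1}
$$
DRUC has a fixed decay $\delta\in(0,1]$. It replaces $x_j$ by $\rho_j$ in the first line, where $\rho_j(0)=x_j(0)$ and $\rho_j(t+1)=\delta\rho_j(t)+x_j(t+1)-x_j(t)$.

A *cascade* consists of a seed set $A$, a content $q$, a duration $t^*\le T$, and indicators $m_{i,t}\in\{0,1\}$ that $i$ has diffused by time $t\le t^*$. Exactly the seeds are active at time $0$, activation is permanent, and any other user can become active only after one of her in-neighbors.

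An entry $(i,t)$ is *informative* if $1\le\operatorname{dist}(A,i)\le t$. On informative entries $0<x_i(t)<1$. On all others, $x_i(t)=m_{i,t}$ for every $\lambda$.

### 3.2. Problem statement

Fix a set $\Lambda$ of admissible parameter vectors and an accuracy $0<\varepsilon\le1/2$.

1. **Fitting.** The negative logarithm of the likelihood of [2] is
$$\ell(\lambda)=-\sum\Big[m_{i,t}\log x_i(t)+(1-m_{i,t})\log\big(1-x_i(t)\big)\Big],$$
summed over the $n$ informative entries of the training cascades. An *$\varepsilon$-fit* is a vector $\hat\lambda\in\Lambda$ with $\ell(\hat\lambda)\le(1+\varepsilon)\inf_\Lambda\ell+\varepsilon n$.

2. **Prediction.** Cascades are drawn independently from an unknown distribution on a known network. A predictor $f$ maps $(A,q,t^*)$ to $[0,1]^N$, and its risk is
$$R(f)=\mathbb E\,\frac1N\sum_i|f_i-m_{i,t^*}|.$$
The vector $\lambda$ predicts $f_i=x_i(t^*)$. We say that $K$ cascades *suffice* if some learner, given $K$ cascades, achieves $\mathbb E R(\hat f)\le\inf_\Lambda R(\lambda)+\varepsilon$ for every distribution. The learner may use unlimited computation and output any predictor.

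To locate the threshold, we use the boxes
$$\Lambda_b=[-b,B]\times[0,B]^3,$$
where $b\ge0$ and $B\ge1$ are fixed. Implied constants may depend on the parameter set.

## 4. Stability and upper bounds

This section concerns RUC. Write $H_i(t)=-\log(1-x_i(t))$ and $\gamma=e^{b/2-1}$, so that $\gamma\le1$ exactly when $b\le2$.

**Theorem 1.** *Run RUC twice on the same network and seeds, with coefficients $a_i,a_i'\ge-b$ and $\lambda_3,\lambda_3'>0$. Let*
$$\Delta=\max_i|a_i-a_i'|+|\log(\lambda_3/\lambda_3')|.$$
*On every informative entry,*
$$\Big|\log\frac{x_i(t)}{x_i'(t)}\Big|\le E,\qquad\Big|\log\frac{H_i(t)}{H_i'(t)}\Big|\le(2+b)E,$$
*where one may take*

*(a) $E=\Delta(1+\gamma+\dots+\gamma^t)$ in all cases;*

*(b) $E=(36\Delta)^{1/3}$ if $b\le2$ and $\Delta\le2/9$.*

**Proof.** Consider $\log\varphi(a+e^\xi)$ for $a\ge-b$, and put $Y=e^\xi$. Its derivative in $a$ lies in $(0,1)$. The inequality $e^{Y/2-1}\ge Y/2$ gives $e^{Y-b}\ge(Y/2\gamma)^2$, so its derivative in $\xi$ satisfies
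$$0<\frac{Y}{1+e^{a+Y}}\le\frac{Y}{1+(Y/2\gamma)^2}=\frac{\gamma}{\cosh(\xi-\log2\gamma)}.\tag{2}$$
Changing $\xi$ by at most $F$ therefore changes $\log\varphi$ by at most $\gamma G(F)$, where
$$G(F)=\int_{-F/2}^{F/2}\frac{du}{\cosh u}.$$

For a non-seed, $x_i(t)=1-\prod_{\tau\le t}(1-p_i(\tau))$. The function $c\mapsto1-\prod_\tau(1-cp_i(\tau))$ is concave on $[0,1]$ and vanishes at $0$. Hence, for $c\in[0,1]$,
$$p_i'(\tau)\ge c\,p_i(\tau)\text{ for all }\tau\le t\quad\Longrightarrow\quad x_i'(t)\ge c\,x_i(t).\tag{3}$$

Let $F(t)$ be $|\log(\lambda_3/\lambda_3')|$ plus the largest value of $|\log(x_j(\tau)/x_j'(\tau))|$ over nonzero entries with $\tau\le t$. The two runs have the same nonzero entries. Up to time $t$, the logarithms of their nonzero pressures $\lambda_3y_i$ and $\lambda_3'y_i'$ differ by at most $F(t)$. By (2) and (3),
$$F(0)\le\Delta,\qquad F(t+1)\le\Delta+\gamma G(F(t)).$$
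Since $G(F)\le F$, we obtain $F(t)\le E$ in case (a).

For $|u|\le1$ we have $1/\cosh u\le1/(1+u^2/2)\le1-u^2/3$. Thus $G(F)\le F-F^3/36$ for $F\le2$. In case (b), $\Delta\le E\le2$ and $\Delta+G(E)\le E$, so $F(t)\le E$ by induction. This proves the bound on $x_i(t)$.

Finally, $H_i(t)$ is a sum of terms $\psi(a_i+Y)$, where $\psi(u)=\log(1+e^u)$ and $Y$ is a nonzero pressure. We have $\psi'=\varphi\le\psi$ and $u\varphi(u)\le\psi(u)$. At $u=a+Y$ we also have $Y\le u+b$. The derivatives of $\log\psi(a+e^\xi)$ in $a$ and $\xi$ thus lie in $[0,1]$ and $[0,1+b]$. The logarithm of each term changes by at most $\Delta+(1+b)E\le(2+b)E$. □

For $b<2$, part (a) gives the Lipschitz constant $1/(1-\gamma)$ on all networks. At $b=2$, the exponent $1/3$ is optimal. To see this, take layers of six users, each layer fully linked to the next and the first fed by three seeds. With $\lambda_3=2/3$ and $a_i=-2+\Delta$, the quantity $z_t=2x_i(t)-1$ in layer $t$ obeys $z_{t+1}=\tanh(z_t+\Delta/2)$, with $z_0=0$. It stays at $0$ when $\Delta=0$, whereas its limit is asymptotic to $(3\Delta/2)^{1/3}$ as $\Delta\downarrow0$.

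Theorem 1 also applies to two unit contents under the same parameters, with $\Delta\le\lambda_1\|q-q'\|$. When $\alpha\ge-2$, RUC therefore guarantees that similar contents spread similarly, which is the pattern observed in [2, Fig. 1].

**Theorem 2.** *Consider RUC with parameter set $\Lambda_b$.*

*(a) If $b\le2$, an $\varepsilon$-fit can be found with $O(\varepsilon^{-12}\log(2d/\varepsilon))$ evaluations of $\ell$, and $O\big(\varepsilon^{-2}(\log\frac1\varepsilon+\log\log3d)\big)$ cascades suffice for prediction.*

*(b) If $b>2$, then $O\big(\varepsilon^{-2}(T+\log\frac1\varepsilon+\log\log3d)\big)$ cascades suffice.*

**Proof.** For small $\eta>0$, let $\Gamma\subset\Lambda_b$ be a grid in which $\alpha,\lambda_1,\lambda_2$ have mesh $\eta$ and $\lambda_3$ takes the values $(\eta/d)(1+\eta)^j\le B$, $j\ge0$. Then $|\Gamma|=O(\eta^{-4}\log(2d/\eta))$.

Round $\lambda\in\Lambda_b$ to $\lambda'\in\Gamma$. If $\lambda_3\ge\eta/d$, Theorem 1 applies with $\Delta\le4\eta$. Otherwise take $\lambda_3'=\eta/d$. Both pressures then lie in $[0,\eta]$, so the arguments of $\varphi$ and $\psi$ differ by at most $4\eta$. Since $\log\varphi$ and $\log\psi$ are 1-Lipschitz, and by (3), both $\log x_i(t)$ and $\log H_i(t)$ change by at most $4\eta$.

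For a small constant $c$, take $\eta=c\varepsilon^3$ in case (a) and $\eta=c\varepsilon/((T+1)\gamma^T)$ in case (b). Rounding then changes $\log x_i(t)$ and $\log H_i(t)$ by at most $\varepsilon/2$ on every informative entry. It follows that
$$\ell(\lambda')\le e^{\varepsilon/2}\ell(\lambda)+\varepsilon n/2,\qquad R(\lambda')\le R(\lambda)+\varepsilon/2.$$
The minimizer of $\ell$ on $\Gamma$ is thus an $\varepsilon$-fit. By Hoeffding's inequality, minimizing the empirical risk over $\Gamma$ has expected excess risk $O(\sqrt{\log(2|\Gamma|)/K})$ relative to $\Gamma$. Both sample bounds follow. □

## 5. Reading many bits from the parameters

### 5.1. Bistable parameters

Call $\lambda$ *bistable* if
$$\lambda_1,\lambda_2>0,\qquad\lambda_3>\tfrac23,\qquad\alpha<-3\lambda_3,\qquad\alpha+\lambda_1+\lambda_2>-2\lambda_3.$$
This is an open condition. From now on, the model is RUC or DRUC, and we assume:

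**(H)** *The set $\Lambda\subseteq\mathbb R\times[0,\infty)^3$ has a bistable interior point.*

Assumption (H) holds in the following cases.

- $\Lambda=\Lambda_b$ for any $b>2$. Take $\lambda_1=\lambda_2=0.9$, $\lambda_3$ slightly above $2/3$, and $\alpha$ slightly below $-3\lambda_3$.
- $\Lambda=\mathbb R\times[0,\infty)^3$, the set used in [2].
- $\Lambda$ is any neighborhood of the RUC or DRUC estimate for dense MemeTracker [2, Table 6]. With the reported $\theta_s=0.35$ and $\theta_w=0.5$, these estimates are approximately $(-10.88,7.01,5.92,2.78)$ and $(-8.65,9.49,3.99,0.95)$.

Choose a rational bistable interior point $\lambda^*$. At this point, the two lines
$$\alpha+\lambda_1s+\lambda_2w=-3\lambda_3\qquad\text{and}\qquad\alpha+\lambda_1s+\lambda_2w=-2\lambda_3$$
both cross the open unit square. Choose distinct rational points $(s_0,w_0),(s_1,w_1)$ of the square on the first line, and a rational point $(s_2,w_2)$ of the square on the second. A user with similarity $s_j$ and activity $w_j$ has *type $j$*.

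Define three linear forms in $\lambda$:
$$h_j=\alpha+\lambda_1s_j+\lambda_2w_j+3\lambda_3\quad(j=0,1),\qquad h_2=\alpha+\lambda_1s_2+\lambda_2w_2+2\lambda_3.$$
They vanish at $\lambda^*$. The three points are not collinear, so $(h_0,h_1,h_2,\lambda_3)$ is a linear coordinate system. After multiplying $\lambda^*$ by a real number close to $1$, which preserves these facts, we may assume that $\varphi(\lambda_3^*)$ is rational.

Call $\lambda$ *tuned* if $h_0=0$ and $\lambda_3=\lambda_3^*$. The tuned vectors form a plane with coordinates $(h_1,h_2)$.

### 5.2. Wires and gates

Our networks are layered. Layer $0$ consists of four seeds, and links only join a layer to the next. A *wire* in layer $t\ge1$ is a group of six users with the same features and the same in-neighbors. Its *value* is $2x_i(t)-1$, for any of its users $i$.

A user in layer $t$ is first exposed at step $t$, so $x_i(t)=\rho_i(t)=p_i(t)$. Values are therefore the same in RUC and DRUC. Recall that $2\varphi(u)-1=\tanh(u/2)$.

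Layer $1$ contains five wires:

- a type-1 wire fed by three seeds, with value $U=\tanh(h_1/2)$;
- a type-2 wire fed by two seeds, with value $V=\tanh(h_2/2)$;
- three type-0 wires fed by four, three and two seeds, with values $\tanh\frac{h_0+\lambda_3}2$, $\tanh\frac{h_0}2$ and $\tanh\frac{h_0-\lambda_3}2$. We call them *positive*, *neutral* and *negative*.

A *gate* is a type-0 wire with three argument wires in the previous layer, not necessarily distinct. Its in-neighbors are users 1–2 of the first argument, 3–4 of the second and 5–6 of the third. If the arguments have values $z_1,z_2,z_3$, then by (1) the gate has value
$$g\Big(\frac{z_1+z_2+z_3}3\Big),\qquad\text{where } g(z)=\tanh\frac{3\lambda_3z+h_0}2.\tag{4}$$
In particular, a chain of $k$ gates computes the iterate $g^k$.

For tuned $\lambda$, $g(z)=\tanh(\beta z)$ with $\beta=3\lambda_3^*/2>1$. This map is odd and increasing. Its fixed points are $0$ and $\pm\mu$ for some $\mu\in(0,1)$, and every positive orbit converges monotonically to $\mu$.

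### 5.3. A monotone fold

We now build a circuit that maps two disjoint regions of a square over the whole square. Although the circuit is monotone, this is possible because points of one region are incomparable with points of the other. Let $\Sigma=[-\mu/2,\mu/2]^2$.

**Property 1.** *There are a circuit $(F_1,F_2)$ with two inputs, a number $\eta>0$ and nonempty sets $P_{+1},P_{-1}\subset\Sigma$ such that, for $\omega=\pm1$:*

*(a) $\omega u\ge\eta$ and $\omega v\le-\eta$ for all $(u,v)\in P_\omega$;*

*(b) for tuned $\lambda$ and all sufficiently large $j$, the circuit $\Phi=(g^j\circ F_1,\ g^j\circ F_2)$ satisfies $\Phi(P_\omega)\supseteq\Sigma$.*

**Proof.** Let $\lambda$ be tuned. Choose $k$ with $g^k(\mu/6)\ge3\mu/4$, put $J(u,v)=g^k((2u+v)/3)$, and define two circuits of depth $3k$:
$$F_1(u,v)=J\Big(J\big(J(u,v),g^k(v)\big),\,g^{2k}(v)\Big),\qquad F_2(u,v)=g^{3k}\Big(\frac{u+2v}3\Big).$$

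The function $F_2$ vanishes on the line $v=-u/2$. We show that $F_1$ changes sign on the part of this line where $u>0$. Its gradient at the origin is $\beta^{3k}(8/27,19/27)$, so
$$F_1(u,-u/2)=-\beta^{3k}u/18+o(u).$$
Hence $F_1(u_0,-u_0/2)<0$ for some $u_0\in(0,\mu/2)$.

At $(\mu/2,-\mu/4)$, the innermost $J$ equals $g^k(\mu/4)\ge3\mu/4$. Whenever $u\ge3\mu/4$ and $v\ge-\mu$, we have $J(u,v)\ge g^k(\mu/6)\ge3\mu/4$. Applying this twice gives $F_1(\mu/2,-\mu/4)>0$.

Now set
$$P_{+1}=\{(u,v):u_0\le u\le\mu/2,\ |u+2v|\le3c\},\qquad P_{-1}=-P_{+1}.$$
Take $c\in(0,\mu)$ small enough that $P_{+1}\subset\Sigma$, that $v\le-u_0/4$ on $P_{+1}$, that $F_1\le-c$ on the side $u=u_0$, and that $F_1\ge c$ on the side $u=\mu/2$. Then (a) holds with $\eta=u_0/4$.

Let $(c_1,c_2)\in[-c,c]^2$. Since $g^{3k}(c)\ge c$, some $\xi\in[-c,c]$ has $g^{3k}(\xi)=c_2$. On the segment $u+2v=3\xi$ of $P_{+1}$ we have $F_2=c_2$, and $F_1$ takes the value $c_1$ by the intermediate value theorem. So the image of $P_{+1}$ under $(F_1,F_2)$ contains $[-c,c]^2$. By oddness, so does the image of $P_{-1}$. Part (b) follows as soon as $g^j(c)\ge\mu/2$. □

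**Property 2.** *Fix such a $\Phi$ and a neighborhood $\mathcal V$ of $\lambda^*$. There is an integer $j_0$ with the following property. For every $D$ and every $\omega\in\{\pm1\}^D$, some tuned $\lambda^\omega\in\mathcal V$ satisfies*
$$(u_k,v_k):=\Phi^{k-1}\big(g^{j_0}(U),g^{j_0}(V)\big)\in P_{\omega_k}\qquad(1\le k\le D).\tag{5}$$

**Proof.** Start from any point of $P_{\omega_D}$. By Property 1(b), choose successive preimages in $P_{\omega_{D-1}},\dots,P_{\omega_1}$. The last one lies in $\Sigma$. Let $(U,V)$ be its coordinatewise preimage under $g^{j_0}$, and let $\lambda^\omega$ be the tuned vector with $h_1=2\operatorname{artanh}U$ and $h_2=2\operatorname{artanh}V$. As $j_0$ grows, the preimage of $\Sigma$ shrinks to the origin. A single $j_0$ therefore places all these vectors in $\mathcal V$. □

### 5.4. Boolean operations

The operations applied to the decoded bits must also work when $\lambda$ is not tuned. Call a value *high* if it lies in $[0.9\mu,1.1\mu]$, *low* if its negative is high, and *admissible* if it lies in $[-1.1\mu,1.1\mu]$.

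Choose $r$ such that, at $\lambda^*$, $g^r(\mu/5)>0.9\mu$ and $g^r(1)<1.1\mu$. At $\lambda^*$ the positive wire has value $g(1/3)\ge g(\mu/3)\ge\mu/3$. By symmetry and continuity, there is a bounded open neighborhood $\mathcal U\subseteq\Lambda$ of $\lambda^*$ on which:

- $g^r$ makes all of $[\mu/5,1]$ high and all of $[-1,-\mu/5]$ low, and hence makes every value admissible;
- the positive wire is at least $\mu/5$ and the negative wire is at most $-\mu/5$;
- $\lambda_1\ge\lambda_1^*/2$.

Iterating $g^r$ on the positive and negative wires provides a high wire $\top$ and a low wire $\bot$ in layers $1+r,1+2r,\dots$. For inputs in those layers, define the depth-$r$ circuits
$$u\wedge v=g^r\Big(\frac{u+v+\bot}3\Big),\qquad u\vee v=g^r\Big(\frac{u+v+\top}3\Big).$$

**Property 3.** *Let $\lambda\in\mathcal U$ and let $u,v$ be admissible. Then $u\wedge v$ and $u\vee v$ are admissible, and:*

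*(a) $u\wedge v$ is high if both inputs are high, and low if either is low;*

*(b) $u\vee v$ is low if both inputs are low, and high if either is high;*

*(c) $u\wedge u$ is low if $u\le0$, and $u\vee u$ is high if $u\ge0$.*

**Proof.** Two high values and one admissible value have mean at least $0.7\mu/3>\mu/5$. One high value and two nonnegative values have mean at least $0.3\mu$. The remaining cases are symmetric. □

Since $g^r$ preserves high and low values, it can serve as a delay. Every formula in $\wedge$ and $\vee$ can thus be laid out as a layered network of polynomial size.

## 6. Lower bounds

### 6.1. Parameter estimation

**Theorem 3.** *Assume (H). For RUC and DRUC, there is $\varepsilon_0>0$ such that computing an $\varepsilon_0$-fit in $\Lambda$ is NP-hard. This holds even for two cascades on an acyclic network with in-degrees at most six.*

**Proof.** We reduce from 3-SAT. The first cascade tests whether a vector in $\mathcal U$ encodes a satisfying assignment. The second penalizes vectors outside $\mathcal U$.

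*The formula.* Given a formula with $D$ variables, build the wires (5), with $\mathcal V\subseteq\mathcal U$ to be specified below. Choose $r_0$ with $g^{r_0}(\eta)\ge\mu/5$ at $\lambda^*$. Carry all the $u_k$ and $v_k$ to a common layer congruent to $1$ modulo $r$, each through at least $r_0+r$ applications of $g$.

The resulting wires $\bar u_k$ and $\bar v_k$ represent variable $k$ and its negation. They are admissible throughout $\mathcal U$. At $\lambda^\omega$, the true literals of the assignment $\omega$ are high and the false ones are low. In a common last layer $T$, compute
$$Z_+=\bigwedge_{\text{clauses}}\ \bigvee_{\text{literals }z}(z\wedge z),\qquad Z_-=\bigvee_{k=1}^D\big[(\bar u_k\vee\bar u_k)\wedge(\bar v_k\vee\bar v_k)\big].$$

If $\omega$ satisfies the formula, then $Z_+$ is high and $Z_-$ is low at $\lambda^\omega$.

Suppose instead that the formula is unsatisfiable, and let $\lambda\in\mathcal U$ be arbitrary. If some clause has no literal of positive value, Property 3 makes $Z_+$ low. Otherwise both literals of some variable have positive value, since the positive literals would else extend to a satisfying assignment. Property 3 then makes $Z_-$ high.

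*The first cascade.* Enlarge each of the two output wires to $L$ users, and let $N_0$ be the number of other users. In the observed cascade, of duration $T$, the users of $Z_-$ never diffuse. Every other user diffuses at the time given by her layer.

With $\chi(z)=\log\frac2{1+z}$, the output users contribute $L[\chi(Z_+)+\chi(-Z_-)]$ to $\ell$. At a satisfying $\lambda^\omega$, the bracket is at most $c_0:=2\chi(0.9\mu)$. If the formula is unsatisfiable, then throughout $\mathcal U$ it is at least
$$\chi(-0.9\mu)+\chi(1.1\mu)=c_0+\theta,\qquad\theta=\log\frac{(1+0.9\mu)^2}{(1-0.9\mu)(1+1.1\mu)}>0.$$
All other informative entries have $m_{i,t}=1$ and $x_i(t)\ge\varphi(\alpha)$. On $\mathcal U$ they contribute at most $CN_0T$, for a constant $C$.

*The second cascade.* Add a separate component with its own four seeds and four groups of $WL$ users. The groups have types $0,1,2,0$ and are fed by $3,3,2,4$ seeds, so their log-odds are $h_0,h_1,h_2,h_0+\lambda_3$. In a cascade of duration one, let the fractions $\frac12,\frac12,\frac12,\varphi(\lambda_3^*)$ of these groups diffuse.

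This contributes $WL\,Q(\lambda)$, where $Q$ is a sum of four logistic losses in independent linear coordinates. The function $Q$ is strictly convex, tends to infinity at infinity, and attains its minimum $Q^*$ at $\lambda^*$. Choose the integer $W$ so that the four fractions of $W$ are integers and $W(Q-Q^*)\ge c_0+\theta$ outside $\mathcal U$. Then set
$$\mathcal V=\{\lambda\in\mathcal U:\ W(Q(\lambda)-Q^*)<\theta/4\}.$$
Neither choice depends on the formula.

*The gap.* Put $c_1=c_0+WQ^*$ and $L=\lceil1+4C/\theta\rceil N_0T$. The instance has polynomial size, and $n\le(4W+3)L$. All terms of $\ell$ are nonnegative, so
$$\text{satisfiable}\ \Rightarrow\ \inf_\Lambda\ell\le L(c_1+\theta/2),\qquad\text{unsatisfiable}\ \Rightarrow\ \inf_\Lambda\ell\ge L(c_1+\theta).$$
Let $\varepsilon_0=\theta/\big(4(c_1+\theta+4W+3)\big)$. In the satisfiable case, every $\varepsilon_0$-fit $\hat\lambda$ has $\ell(\hat\lambda)\le L(c_1+3\theta/4)$, and hence lies in $\mathcal U$.

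To decide the formula from $\hat\lambda$, reject if $\hat\lambda$ lies outside a fixed rational box containing $\mathcal U$. Otherwise, evaluate $\ell(\hat\lambda)$ to within $L\theta/10$. In the box, all nonzero $p_i(t)$ are bounded away from $0$ and $1$, and each step of the recursion amplifies rounding errors by at most a constant factor. Polynomially many bits of precision therefore suffice. □

### 6.2. Number of cascades

**Theorem 4.** *Assume (H). For RUC and DRUC, there are constants $c,T_0>0$ such that the following holds for all $T\ge T_0$ and $\varepsilon\le c$. On some acyclic network with in-degrees at most six and $O(T+1/\varepsilon)$ users, prediction requires at least $cT/\varepsilon^2$ cascades.*

**Proof.** We build a network in which the $k$-th content reads out the $k$-th bit of the parameters.

*Contents.* Let $e_0,\dots,e_{D+1}$ be the standard basis of the word space. Fix $\vartheta\in(0,\pi/2)$ with $\cos\vartheta>\max(s_0,s_1,s_2)$, and put
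$$q^k=(\cos\vartheta)e_0+(\sin\vartheta)e_k\qquad(1\le k\le D).$$
Profiles are unit vectors, with any unspecified mass placed on $e_{D+1}$. A type-$j$ user has coordinate $s_j/\cos\vartheta$ on $e_0$, so her similarity with every $q^k$ is $s_j$.

A *$k$-selector* has activity $w_0$, coordinate $(s_0-\zeta)/\cos\vartheta$ on $e_0$, and coordinate $2\zeta/\sin\vartheta$ on $e_k$, for a small constant $\zeta>0$. Her similarity is $s_0+\zeta$ with $q^k$ and $s_0-\zeta$ with the other contents.

For tuned $\lambda$, the neutral wire and all its images under $g$ have value $0$. A wire $S_k$ of $k$-selectors, fed by the six users of such a wire, has value $\pm\tanh(\lambda_1\zeta/2)$. The sign is positive exactly for the content $q^k$, and the magnitude is bounded below on $\mathcal U$.

*The network.* Use (5) with $\mathcal V=\mathcal U$. Stage $k$ applies $\Phi$ to $(u_k,v_k)$. In parallel, it creates $S_k$, amplifies $u_k$ and $S_k$ by iterating $g$ until they are high or low, and computes
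$$O_k=O_{k-1}\vee(u_k\wedge S_k),\qquad O_0=\bot.$$
For the vectors $\lambda^\omega$ this takes a bounded number of layers. We choose $j$ in Property 1 large enough for it to fit within the depth of $\Phi$. Wires are delayed by $g$, which preserves high, low and zero values when $\lambda$ is tuned.

The network has $O(1)$ users per layer, and its last wire $O_D$ lies in a layer $t^*=O(D)$. We can therefore take $D=\Theta(T)$ with $t^*\le T$. By Property 3,
$$\text{under }\lambda^\omega\text{ and content }q^k,\qquad\omega_kO_D\ge0.9\mu.\tag{6}$$

A user in layer $t\ge1$ has $1-x_i(t^*)\le(1-\varphi(\alpha))^{t^*-t+1}$. Since layers have bounded size, the sum of $1-x_i(t^*)$ over the users outside $O_D$ is at most a constant $C$ on $\mathcal U$. Enlarge $O_D$ to an *audience* of $L=O(T+1/\varepsilon)$ users, so that $L\ge N/2$ and $C/N\le\varepsilon$.

*The distributions.* We use Assouad's method [18]. Assume $\varepsilon\le\mu/48$ and put $\tau=24\varepsilon/\mu\le1/2$. For $\omega\in\{\pm1\}^D$, generate a cascade of duration $t^*$ as follows. Choose $k$ uniformly and use the content $q^k$. Every user outside the audience diffuses at the time given by her layer. With probability $(1+\tau\omega_k)/2$ the whole audience diffuses at time $t^*$, and otherwise none of it does.

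A prediction with mean $(1+z)/2$ on the audience has expected error $(1-\tau\omega_kz)/2$ per audience member. By (6),
$$R(\lambda^\omega)\le\varepsilon+\frac LN\cdot\frac{1-0.9\mu\tau}2.$$

Now draw $\omega$ uniformly, and let $(1+\hat z_k)/2$ be the learner's mean audience prediction for $q^k$ after $K$ cascades. Two sign vectors that differ only at $k$ give sample distributions at Kullback–Leibler divergence
$$\frac KD\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3K\tau^2}D.$$
By Pinsker's inequality, $\mathbb E[\omega_k\hat z_k]\le\sqrt{3K\tau^2/(2D)}$. This is at most $0.4\mu$ if $K\le\mu^2D/(10\tau^2)$. In that case, averaging over $\omega$ gives
$$\mathbb E\big[R(\hat f)-R(\lambda^\omega)\big]\ge\frac LN\cdot\frac{(0.9-0.4)\mu\tau}2-\varepsilon\ge\frac{\mu\tau}8-\varepsilon=2\varepsilon.$$
The learner thus fails for some $\omega$ unless $K>\mu^4D/(5760\,\varepsilon^2)$. □

Together with Theorem 2(b), this determines the worst-case number of cascades for RUC on $\Lambda_b$ with $b>2$ and any fixed $d\ge6$. It is $\Theta(T/\varepsilon^2)$ for small $\varepsilon$ and $T\ge\max(T_0,\log(1/\varepsilon))$.

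### 6.3. Comparison with random cascade models

Consider a diffusion process generated by at most $\nu$ successive coin flips. The bias of each flip may depend on the content and on earlier outcomes, but is assumed $\kappa$-Lipschitz in $\lambda$. Coupling the flips one at a time shows that the probability of every event is $\nu\kappa$-Lipschitz in $\lambda$. This is essentially the argument of [7].

One such process is the version of RUC in which users react to the actual number of their active neighbors. The UC model of [2] is another. For both, $\nu\le NT$ and $\kappa=O(d)$. The grid argument of Theorem 2 then shows that
$$O\big(\varepsilon^{-2}\log(NT/\varepsilon)\big)$$
cascades suffice on every $\Lambda_b$. For fixed small $\varepsilon$, the networks of Theorem 4 have $N=\Theta(T)$. On them, these processes can be learned from $O(\log N)$ cascades, whereas RUC needs $\Omega(N)$ when $b>2$.

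The same networks complement the non-equivalence with bond percolation in [2, Theorem 1]. The $2^D$ vectors $\lambda^\omega$ lie in a bounded part of a plane, so two of them are at distance $O(2^{-D/2})$. By (6), their audience predictions differ by at least $0.9\mu$ for some content. Any process of the above kind that reproduces the probabilities of RUC to within $\mu/4$, for all $\lambda\in\mathcal U$ and all contents $q^k$, must therefore have $\nu\kappa=2^{\Omega(N)}$. This remains true if the process runs on a different graph.

## 7. Conclusion

The worst-case difficulty of learning RUC is governed by its floor:

1. With bounded parameters and a floor of at least $1/(1+e^2)$, the model is stable on all networks and easy to learn.
2. If any lower floor is permitted, approximate fitting is NP-hard, and prediction can require a number of cascades proportional to the number of links.
3. This sample cost comes from placing an expectation inside the logistic function. The corresponding random process, with the same four bounded parameters, needs only logarithmically many cascades.

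Two questions remain open. Our upper bounds cover RUC only, so for DRUC with $\delta<1$ we have shown hardness below the threshold but not stability above it. Our sample lower bound also uses data that need not follow the model, and it would be useful to know how many cascades are needed when the true activation probabilities are exactly those of RUC.
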